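# ONE HIDDEN CARD, ONE PUBLIC COIN: THE COMPLEXITY OF MULTIPLAYER SUBGAME RESOLVING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subgame resolving carries backward induction over to imperfect information: play is computed one public state at a time, from beliefs and continuation values. With more than two players, recent certificates make a resolve safe but do not lead it to an equilibrium. We ask whether any efficient method can get there when every public state contains at most a constant number $w$ of histories. We prove that finding a profile with inverse-polynomial Nash gap is PPAD-hard already at $w=3$. The hard games are explicit constant-sum trees in which every seat but one has perfect information, and the remaining seat lacks only one card from a three-card deck. A public coin removes the obstruction. If a payoff-irrelevant random number is displayed at each public state, backward induction with a value function of the public belief computes an $\varepsilon$-equilibrium in time $(L/\varepsilon)^{O(w)}$, for input length $L$ and any number of seats $n$. Without the coin, value functions can need an exponential Lipschitz constant, and we give an algorithm with running time $(L/\varepsilon)^{O(nw)}$. Exact equilibrium is PPAD-hard even for two seats and constant $w$.

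## 1 INTRODUCTION

Backward induction solves a perfect-information game in linear time, however many players it has. Two-player zero-sum games keep much of this structure under imperfect information. A public subgame can be summarised by beliefs and values and solved when play reaches it (Burch et al., 2014), which is the basis of DeepStack and ReBeL (Moravčík et al., 2017; Brown et al., 2020).

Multiplayer agents search in the same way, without a guarantee (Brown & Sandholm, 2019). Li & Huang (2026) bound how far one seat's resolve can raise the Nash gap. Anonymous (2027) makes such a bound the constraint of a linear program and lets the seats resolve in turn. The resulting dynamics is safe, but it can stop away from equilibrium. This leaves open whether a better resolver could finish the job.

The PPAD-hardness of bimatrix games does not tell us whether decomposition fails. A large simultaneous move is one large public state, so the difficulty sits inside a single resolve. To isolate the cost of fitting resolves together, we bound the *width* $w$, the number of histories in a public state. Every local problem then has constant size, and $w=1$ is perfect information.

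Fitting them together is hard, because a belief can carry much more information than its numerical precision suggests. As the belief entering a subgame crosses a short interval, the subgame's approximate equilibria can run through exponentially many distinguishable payoff vectors. Two belief coordinates therefore address an exponentially large grid. If the belief is rounded at random in public, earlier seats face only averages over a small table, and backward induction works again.

We make three contributions (Table 1).

- **One hidden card makes equilibrium intractable.** Inverse-polynomial Nash gap is PPAD-hard at width 3 (Theorem 2). Unconditionally, games of that width need not have a value function with a polynomial Lipschitz constant (Proposition 2).
- **A public coin restores backward induction.** Three local conditions certify depth-limited resolving by all seats (Proposition 1). With a coin, a value function of the belief alone meets them. This gives a fully polynomial approximation scheme at every fixed width, for any number of seats (Theorem 1).
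- **With few seats the coin can be dropped.** There is a fully polynomial scheme for fixed $n$ and $w$ (Theorem 3). Exact solution stays PPAD-hard for two seats at constant width (Theorem 4).

Table 1: Finding a profile with Nash gap at most $\varepsilon$.

| Seats | Public coin | Accuracy | Complexity |
|---|---|---|---|
| any number | yes | $\varepsilon>0$ | $(L/\varepsilon)^{O(w)}$ |
| any number | no | inverse polynomial | PPAD-hard at $w=3$ |
| $n$ | no | $\varepsilon>0$ | $(L/\varepsilon)^{O(nw)}$ |
| 2 | no | exact | PPAD-hard at constant $w$ |

## 2 RELATED WORK

**Resolving and value functions.** Kovařík et al. (2023) develop value functions for two-player zero-sum games. The multiplayer certificates of Li & Huang (2026) and Anonymous (2027) cover unilateral updates in full-depth subgames, and the former names depth-limited resolving as its main open problem. We treat the depth-limited setting in which all seats run one resolver.

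**Dynamic programming over beliefs.** The recursions of Nayyar et al. (2014) and Liu & Zhang (2023) assume that beliefs do not depend on strategies, which excludes signalling. Vasal et al. (2019) allow signalling but need a fixed-point equation to be solvable at every stage. We need neither hypothesis. Theorem 3 adapts the promised values of Abreu et al. (1990) and the table passing of Kearns et al. (2001). Zhang & Sandholm (2022) exploit small public states in zero-sum team games.

**Public randomisation.** Public signals restore equilibrium existence in infinite games by convexifying continuation payoffs (Nowak & Raghavan, 1992; Harris et al., 1995). Theorem 1 combines that idea with interpolation on belief grids (Lovejoy, 1991) and trembles (Selten, 1975). Polynomial algorithms for correlated equilibrium (Huang & von Stengel, 2008) use private recommendations, which we do not allow.

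**Hardness.** We reduce from the planar fixed-point problem of Chen & Deng (2009) and average over circuit copies, as Daskalakis et al. (2009) and Chen et al. (2009) do. Circuits with two feedback variables are hard when their gates are exact (Mehta, 2014; Deligkas et al., 2020). Circuits with constant gate error are hard when feedback is unrestricted (Rubinstein, 2018; Deligkas et al., 2022). Lemma 1 obtains both restrictions together. It confines ambiguity to one bit with a Gray code, as is done in hardware design (Friedrichs et al., 2018). We know of no earlier hardness result for finding an equilibrium at bounded width.

## 3 PRELIMINARIES AND THE DEPTH-LIMITED CERTIFICATE

**Games, Nash gap, width.** A game is a finite $n$-seat extensive form with perfect recall, rational payoffs $u_i\in[0,1]$ and positive rational chance probabilities. The *Nash gap* of a profile is the largest amount any seat gains by deviating. An $\varepsilon$-equilibrium has gap at most $\varepsilon$.

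The histories are partitioned into *public states*, which form a tree of depth $D\ge1$ with the following properties.

- The root history is alone in the root state. The parent of any other history lies in the parent of its state.
- Each information set lies in one state. Different histories of a state may have different movers.
- The terminal histories are exactly those in leaf states.
- Each state has at most two successors. Larger public choices are announced bit by bit.

The *width* $w$ is the size of the largest state, and $L$ is the bit length of the input. Our algorithms allow identical subgames to be stored once, while our lower bounds use explicit trees. Write $[x]_+=\max(x,0)$.

**Cells.** Two histories of a state lie in the same *cell* of seat $i$ if two conditions hold. First, $i$ has passed the same information sets and taken the same actions on the way to both. Second, either $i$ moves at neither, or both lie in one information set of $i$.

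By perfect recall, each information set of $i$ is a cell. Two histories in one cell have their parents in one cell, and if $i$ moved there, it took the same action at both. Hence the children of a cell form a union of cells. So does $\{hb:h\in I\}$, for each information set $I$ of $i$ and action $b$.

**The public coin.** In the *coin extension* of a game, a fresh uniform number in $[0,1]$ is shown to all seats whenever play enters a new public state. It changes no payoff and no available move. Strategies, including deviations, may depend on all past tosses.

**Resolvers.** A *resolver* has a finite set of labels at each public state and a designated label at the root. A label at $s$ holds weights $\pi(h)>0$ and values $V_i(h)\in[0,1]$ for all $h\in s$ and all seats $i$. The weights are an unnormalised public belief. At a non-leaf state the label also holds a fully mixed action $\sigma(\cdot\mid I)$ for each information set $I\subseteq s$, and a distribution over the labels of each successor.

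The seats play $\sigma$, observe the successor, and use the coin to draw its label. If every label distribution is a point mass, the resolver is *coin-free* and defines a profile of the original game.

For a child $h'$ of $h$, let $\sigma(h'\mid h)$ be the probability of that move, whether a seat or chance makes it. Let $\bar V_i(h')$ be the mean of $V_i(h')$ over the successor's labels.

**Definition 1 (Certified resolver).** A resolver is *$\delta$-certified*, for $0<\delta\le1$, if every label satisfies the following.

- **(B) Beliefs.** The weights $\pi'$ of every successor label that can be drawn satisfy
$$(1+\delta)^{-1}\le \frac{\pi'(h')}{\pi(h)\,\sigma(h'\mid h)}\le 1+\delta .$$
- **(V) Values.** $\big|V_i(h)-\sum_{h'}\sigma(h'\mid h)\bar V_i(h')\big|\le\delta$. At a leaf, $|V_i(h)-u_i(h)|\le\delta$.
- **(I) Incentives.** For each information set $I$ of a seat $i$ and each action $b$,
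$$\sum_{h\in I}\frac{\pi(h)}{\pi(I)}\Big(\bar V_i(hb)-\sum_{b'}\sigma(b'\mid I)\,\bar V_i(hb')\Big)\le\delta .$$

**Proposition 1 (Depth-limited certificate).** *The profile of a $\delta$-certified resolver has Nash gap at most $8D\delta$.*

The proof is in Appendix A.1. Each condition involves one state and its successors, so no full-game best response is needed. The values may come from any source.

## 4 RESOLVING WITH A PUBLIC COIN

A strategy at $s$ determines the next beliefs. The beliefs determine continuation values, and the values determine which strategy is a best reply. This loop need not have a fixed point when the values jump with the belief. Interpolating the values removes the jumps, and the coin makes every interpolated value achievable.

**Theorem 1 (Backward induction with a coin).** *Given a game of width $w$ with any number of seats, and $\varepsilon\in(0,1)$, a deterministic algorithm computes an $\varepsilon$-equilibrium of the coin extension in time $(L/\varepsilon)^{O(w)}$. The equilibrium is a resolver whose strategies and values depend only on the public state and the weights.*

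**The construction.** Put
$$\delta=1/\lceil 8D/\varepsilon\rceil,\qquad \eta=\delta/(4w),\qquad \xi=\eta\delta^2/(12w).$$
Let $\Sigma(s)$ be the set of strategies at $s$ that give every action probability at least $\eta$. Let $\Sigma_\xi(s)$ consist of those whose probabilities are multiples of $\xi$. Let $p_0$ be the minimum of $\eta$ and all chance probabilities, and set $K=\lceil\log_{1+\delta}(1/p_0)\rceil$.

A state of depth $t$ has one label for each weight vector with entries in
$$\{(1+\delta)^{-k}:0\le k\le tK\}.$$
For a shared subgame, $t$ is its largest depth. The labels are filled in from the leaves upward, with $V=u$ at the leaves. At any other pair $(s,\pi)$, proceed as follows.

1. For each $\sigma\in\Sigma_\xi(s)$, form the weights $\pi(h)\sigma(h'\mid h)$. Round each one independently to a neighbouring grid point, preserving its mean. This defines the successor label distributions, and hence $\bar V$.
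2. Keep any $\sigma$ that satisfies (I).
3. Set $V_i(h)$ to $\sum_{h'}\sigma(h'\mid h)\bar V_i(h')$, rounded down to a multiple of $\delta$.

Appendix A.2 shows that step 2 succeeds whatever was chosen at the successors. No choice is ever revisited, so the values are stored and never enumerated. This keeps $n$ out of the exponent.

## 5 THE PRICE OF REMOVING THE COIN

**Theorem 2 (One hidden card).** *Finding an $\varepsilon$-equilibrium of an explicit constant-sum game of width 3, with $1/\varepsilon$ given in unary, is PPAD-hard. This holds even if one seat moves only at the end of play, and every other seat has perfect information and at most one binary decision.*

The proof passes through a noisy circuit that is acyclic except for two variables.

**Definition 2 (Two-loop network).** A *network* has real variables $z_1,\dots,z_G$. Variable $v$ has a non-empty list $\mathrm{In}(v)$ of pairs $(u,f)$, where $f:\mathbb R\to[0,1]$ is rational, piecewise linear and $25$-Lipschitz. Its *target* is
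$$T_v(z)=\frac1{|\mathrm{In}(v)|}\sum_{(u,f)\in\mathrm{In}(v)}f(z_u).$$
A *solution* satisfies $|z_v-T_v(z)|\le 1/50$ for all $v$. The network is *two-loop* if every input $u$ of $v$ has $u>v$ or $u\le2$.

**Lemma 1 (Two loops suffice).** *Solving two-loop networks is PPAD-hard.*

*Proof sketch.* Iterating a trapezoid-shaped map $m$ times expands one variable into an $m$-bit Gray code. Despite the error at each step, at most one bit is ambiguous, and its two readings encode adjacent integers. Two such chains address a planar fixed-point instance. The full proof is in Appendix A.3. □

**The stopping game.** Given a two-loop network, put $\lambda=1/2000$ and $\kappa=\lambda^2/(4G)$. Let $J$ be the least power of two that is at least $52/(\kappa\lambda)$. Each variable $v$ has a card $c(v)$ and a scale $\kappa_v$:
$$c(2)=2,\quad c(v)=1\ \ (v\ne2),\qquad\quad \kappa_1=\kappa_2=\lambda,\quad \kappa_v=\kappa\ \ (v\ge3).$$

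Chance deals a uniform card $\theta\in\{0,1,2\}$. Seats $1,\dots,G$ see it, and one more seat, the *forecaster*, does not. Play passes through stages $1,\dots,G+1$ until it stops.

- At stage $v\le G$, if $\theta=c(v)$, seat $v$ chooses to stop or pass. Otherwise chance stops with probability $2\kappa$.
- At stage $G+1$ play always stops.
- The forecaster sees only the stopping stage $t$. It announces $a=(a_1,a_2)\in\{1/J,2/J,\dots,1\}^2$ bit by bit, and the game ends.

Every public state after the deal contains one history per card, so the width is 3.

The variables are encoded in stopping probabilities. For a given profile, let $q_c(t)$ be the probability of stopping at stage $t$ given $\theta=c$, and write $q(t)=(q_1(t),q_2(t))$. The numbers $q_0(t)$ do not depend on the profile and are at least $\kappa$. Define
$$Z_v(a)=\mathrm{clip}_{[-1,2]}\big(a_{c(v)}/\kappa_v-2\big),\qquad z_v=Z_v(q(v)).$$

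A seat's decision can respond only to payoffs at its own or later stages. A variable $u\ge3$ is therefore read at stage $t(u)=u$, through $R_u=Z_u$. A feedback variable $u\in\{1,2\}$ is read from the mass of its card that survives to stage $t(u)=G+1$, through
$$R_u(a)=(1-a_u)/\lambda-2 .$$

**Payoffs.** The forecaster receives a quadratic score (Brier, 1950): it gets $2a_\theta$ if $\theta\ne0$, and $-\|a\|_2^2/q_0(t)$ if $\theta=0$.

Seat $v$ receives $0$ unless $\theta=c(v)$ and $t\ge v$. In that case it receives $1-Z_v(a)$ if $t=v$, and
$$\frac{1}{\max(a_{c(v)},\kappa)}\cdot\frac1{|\mathrm{In}(v)|}\sum_{(u,f)\in \mathrm{In}(v):\ t(u)=t}\big(1-f(R_u(a))\big)\qquad\text{if }t>v .$$
With accurate forecasts, stopping is worth about $1-z_v$ and passing about $1-T_v(z)$.

**Lemma 2 (Simulation).** *In every $1/(2J^2)$-equilibrium of the stopping game, $z$ solves the network.*

The proof is in Appendix A.4.

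*Proof of Theorem 2.* We have $J=O(G)$, so the game has polynomial size. Its payoffs have absolute value $O(G)$. Add a seat that never moves and receives minus the sum of the other payoffs. One affine map, common to all seats, brings the payoffs into $[0,1]$ and divides the accuracy by a polynomial. Now apply Lemmas 1 and 2. □

**Corollary 1 (No efficient coin-free resolving).** *Unless PPAD can be solved in polynomial time, no coin-free scheme reaches Nash gap $\varepsilon$ in all width-3 games within total time polynomial in $L$ and $1/\varepsilon$, counting the blueprint and all resolves.*

The same construction limits value functions without any complexity assumption. Below, the parameter $p$ shifts the belief with which play enters a subgame.

**Proposition 2 (No smooth value function).** *For every $m$ there are $\varepsilon=1/\mathrm{poly}(m)$ and width-3 games $\Gamma_p$, $p\in[0,1]$, with $O(m)$ seats and $\mathrm{poly}(m)$ histories, that differ only in one chance move, whose probabilities are affine in $p$. If $V(p)$ is within $\varepsilon$ of the payoff vector of some $\varepsilon$-equilibrium of $\Gamma_p$ for every $p$, then $V$ has Lipschitz constant at least $2^m/\mathrm{poly}(m)$, in the maximum norm.*

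The proof is in Appendix A.5. By contrast, the interpolated values of Theorem 1 are $O(wD/\varepsilon)$-Lipschitz in the logarithms of the weights.

## 6 FEW SEATS: PROMISED VALUES AND EXACT EQUILIBRIA

Theorem 2 uses many seats, and it must. With few seats we can enumerate the continuation values that a subgame can deliver.

**Theorem 3 (Coin-free resolving).** *An $\varepsilon$-equilibrium of an $n$-seat game of width $w$ can be computed deterministically in time $(L/\varepsilon)^{O(nw)}$.*

*Proof sketch.* A label is now a pair of grid weights and grid values. Working upward, keep the labels that satisfy Definition 1 with some strategy and some kept successor labels. Rounding an equilibrium with trembles shows that a root label survives. The full proof is in Appendix A.6. □

Two-player zero-sum games can be solved exactly in polynomial time. For general payoffs, bounded width does not give this.

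**Theorem 4 (Exact equilibria).** *There is a constant $w_0$ such that finding an exact equilibrium of an explicit two-seat game of width $w_0$ is PPAD-hard. This holds even if all actions are public and the only hidden information is one seat's card.*

The proof is in Appendix A.7. Adding a passive seat extends it to three-seat constant-sum games.

## 7 CONCLUSION

Multiplayer equilibrium can be intractable even when every public state is tiny. Three histories per state make the local solutions PPAD-hard to fit together, and a public coin tossed during play makes the same games solvable by backward induction. The coin yields an equilibrium of the extended game, and Theorem 2 shows that it cannot in general be converted efficiently into one of the original game.

Our algorithms are exponential in the width, so they do not make full-scale poker tractable, although Proposition 1 applies at every width. Width 2 remains open. Our reduction would then have one feedback variable, and such networks can be solved by bisection. We also leave open coin-free play at constant accuracy with many seats.

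## A PROOFS

### A.1 Proof of Proposition 1

Fix any strategy of seat $i$, and let the other seats follow the resolver. Given the tosses so far, let $W(h)$ be $i$'s expected payoff from $h$. We claim that at a state of height at most $d$, after any tosses, every cell $C$ of $i$ satisfies
$$\sum_{h\in C}\pi(h)\big(W(h)-V_i(h)\big)\le(5d+1)\,\delta\,\pi(C).\tag{1}$$
At a leaf this is (V).

At any other state, put $\mu(h')=\pi(h)\sigma(h'\mid h)$. Take a cell $C'$ of a successor and a label that can be drawn there, with weights $\pi'$. By (B), the normalisations of $\mu$ and $\pi'$ on $C'$ agree pointwise within a factor $(1+\delta)^2$. Their $\ell_1$ distance is therefore at most $3\delta$.

Apply the induction hypothesis, use $|W-V_i|\le1$, and average over the new toss. With $\bar W$ the averaged payoff, this gives
$$\sum_{h'\in C'}\mu(h')\big(\bar W(h')-\bar V_i(h')\big)\le(5d-1)\,\delta\,\mu(C').\tag{2}$$

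If $i$ does not move in $C$, sum (2) over the cells that make up the children of $C$. Their total $\mu$-mass is $\pi(C)$, and (V) gives (1).

If $C$ is an information set $I$ of $i$, fix an action $b$. Sum (2) over the cells that make up $\{hb:h\in I\}$ and divide by $\sigma(b\mid I)>0$. Together with (I) and (V), this yields
$$\sum_{h\in I}\pi(h)\bar W(hb)\le\sum_{h\in I}\pi(h)V_i(h)+(5d+1)\,\delta\,\pi(I).$$
Seat $i$ uses one mixed action throughout $I$, so averaging over $b$ gives (1).

At the root, (1) bounds the payoff of every deviation by $V_i+(5D+1)\delta$. Iterating (V) shows that following the resolver earns at least $V_i-(D+1)\delta$. The difference is $(6D+2)\delta\le8D\delta$. □

### A.2 Proof of Theorem 1

Every move has probability at least $p_0$, so the updated weights lie within the range of the next grid. Rounding gives (B), and step 3 gives (V). It remains to show that step 2 succeeds.

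Fix $(s,\pi)$ and the successor tables, and define $\bar V^\sigma$ by step 1 for every $\sigma\in\Sigma(s)$. A number $\mu\in[g,(1+\delta)g]$ is rounded up with probability $(\mu-g)/(\delta g)$. The derivative of this probability in $\ln\mu$ is at most $2/\delta$. So the law of each rounded coordinate is $(2/\delta)$-Lipschitz in $\ln\mu$, in total variation. A successor has at most $w$ coordinates, and action probabilities are at least $\eta$. Hence $\bar V^\sigma$ is $\Lambda$-Lipschitz in $\sigma$ for the maximum norm, with $\Lambda=2w/(\delta\eta)$.

Map $\sigma$ to the set of $\sigma'\in\Sigma(s)$ that maximise
$$\sum_b\sigma'(b\mid I)\sum_{h\in I}\pi(h)\bar V^\sigma_i(hb)$$
at every information set $I\subseteq s$, where $i$ is its owner. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\sigma^*$.

The histories of $s$ have at most $2w$ children, so there are at most $2w$ pairs $(I,b)$. Under $\sigma^*$ every suboptimal action has probability $\eta$. The left side of (I) is therefore at most $2w\eta=\delta/2$.

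Both $1$ and $\eta$ are multiples of $\xi$. Rounding each probability up or down while preserving sums gives a point of $\Sigma_\xi(s)$ within $\xi$ of $\sigma^*$. This changes the left side of (I) by at most
$$2\Lambda\xi+2w\xi\le3\Lambda\xi=\delta/2 .$$
So step 2 succeeds, and Proposition 1 gives gap at most $\varepsilon$.

Each state has at most $(DK+1)^w$ labels and $(1+1/\xi)^{2w}$ candidate strategies. Each value $\bar V_i(h')$ is a sum of at most $2^w$ terms. The numbers $K$ and $1/\xi$, and all bit lengths, are polynomial in $L/\varepsilon$. The total time is $(L/\varepsilon)^{O(w)}$. □

### A.3 Proof of Lemma 1

The following problem is PPAD-hard (Chen & Deng, 2009). Let $M=2^m-1$. A Boolean circuit colours $\{0,\dots,M\}^2$ with colours $0,1,2$. Points with $x=0$ have colour 1, the other points with $y=0$ have colour 2, and the remaining boundary points have colour 0. Find a unit square whose corners carry all three colours.

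**Gray code.** Decode binary words by $N(\varnothing)=0$, $N(0b)=N(b)$ and $N(1b)=2^{|b|+1}-1-N(b)$. For words of length $m$, we have $N(0\cdots0)=0$ and $N(10\cdots0)=M$.

Suppose two words differ only at position $j$, and either $j=m$ or both continue with $10\cdots0$. Then they decode to adjacent integers. For $j=1$ this is a direct computation, and a common prefix preserves the absolute difference.

**The network.** Let $g$ be $0$ outside $(1/8,7/8)$, equal to $1$ on $[1/4,3/4]$, and linear on the two remaining intervals. Let
$$\mathrm{ramp}_\tau(z)=\mathrm{clip}_{[0,1]}\big(\tfrac12+25(z-\tau)\big),$$
which is Boolean unless $|z-\tau|<1/50$. The network has three parts.

1. *Chains.* There are variables $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$. The target of $X_{j+1}$ is $g(X_j)$, and that of $Y_{j+1}$ is $g(Y_j)$.

2. *Logic.* Take a circuit of AND and NOT gates that decodes two Gray words and outputs the indicators $\chi^0,\chi^1,\chi^2$ of the colour of the resulting point. Make nine copies. Copy $k$ has input wires $\mathrm{ramp}_{\tau_k}(X_j)$ and $\mathrm{ramp}_{\tau_k}(Y_j)$, where $\tau_k=1/4+k/20$. Every wire has the form $f(z_u)$, and NOT replaces $f$ by $1-f$. An AND gate gets a new variable $z$ whose target is the average of its two input wires. Its output wire is $\mathrm{ramp}_{3/4}(z)$.

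3. *Feedback.* For $c\in\{1,2\}$, a variable $P_c$ averages the eighteen wires $\chi^c_k$ and $1-\chi^0_k$. Its target is thus $\frac12+\frac1{18}\sum_k(\chi^c_k-\chi^0_k)$. The targets of $X_1$ and $Y_1$ are $\mathrm{ramp}_{1/2}(P_1)$ and $\mathrm{ramp}_{1/2}(P_2)$.

Every cycle passes through $X_1$ or $Y_1$. List these two first, followed by the other variables in reverse topological order. The network is then two-loop. Fix a solution.

**Most copies read one unit square.** Call $j$ *central* if $X_j\in[1/4,3/4]$. If $j<m$ is central, then $X_{j+1}\ge49/50$, and every later variable of the chain is at most $1/50$. So at most one index is central.

At a non-central index, all copies read the same Boolean value. At a central index, at most one copy reads a non-Boolean value, because the intervals $(\tau_k-1/50,\tau_k+1/50)$ are disjoint. The bits after a central index, if any, are $10\cdots0$, so its two Boolean readings decode to adjacent integers. The same holds for $Y$.

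Call a copy *good* if all its inputs are Boolean. At least seven copies are good, and their points lie in one unit square. In a good copy each AND variable is within $1/50$ of $0$, $1/2$ or $1$, so by induction every wire has its exact Boolean value.

**The square has all three colours.** Let $n_c$ count the good copies whose point has colour $c$. Suppose $n_1-n_0\ge3$. Each of the at most two other copies contributes at least $-1$ to the sum defining $P_1$, so
$$P_1\ge\tfrac12+\tfrac1{18}-\tfrac1{50}>\tfrac12+\tfrac1{50}.$$
Then $X_1\ge49/50$, and all later variables of the chain are at most $1/50$. Every good copy reads $x=M$, where colour 1 does not occur. This contradicts $n_1\ge3$.

Symmetrically, $n_0-n_1\ge3$ forces $x=0$, where colour 0 does not occur. Hence $|n_1-n_0|\le2$. Colour 2 does not occur at $y=M$ and colour 0 does not occur at $y=0$, so also $|n_2-n_0|\le2$.

If some $n_c$ were zero, these bounds would give $n_0+n_1+n_2\le6$. There are at least seven good copies, so all three colours occur. □

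### A.4 Proof of Lemma 2

Let $\varepsilon=1/(2J^2)$ and fix an $\varepsilon$-equilibrium. Let $a^t$ be the forecaster's random announcement at stage $t$. Its law does not depend on the card.

**Forecasts are accurate.** The forecaster's expected payoff is
$$\frac13\sum_t\Big(\|q(t)\|_2^2-\mathbb E\|a^t-q(t)\|_2^2\Big).$$
At any one stage it could announce the grid point nearest to $q(t)$. Hence $\mathbb E\|a^t-q(t)\|_2^2\le2/J^2+3\varepsilon\le4/J^2$, and
$$\mathbb E|a^t_c-q_c(t)|\le2/J\qquad\text{for all }t\text{ and }c\in\{1,2\}.\tag{3}$$

**The incentive of seat $v$.** Write $c=c(v)$. Let $A_v$ and $B_v$ be the seat's expected payoffs from stopping and passing at its decision. Note that $B_v\ge0$. Let $\rho_v=\sum_{t>v}q_c(t)$ be the probability that card $c$ survives stage $v$. The seat gains at most $\varepsilon$ by deviating, which means
$$q_c(v)\,[B_v-A_v]_++\rho_v\,[A_v-B_v]_+\le3\varepsilon.\tag{4}$$
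Since $Z_v$ is $(1/\kappa)$-Lipschitz, (3) gives
$$|A_v-(1-z_v)|\le\lambda.\tag{5}$$

The quantity $\rho_vB_v$ is the average over $(u,f)\in\mathrm{In}(v)$ of
$$\mathbb E\left[\frac{q_c(t)}{\max(a^t_c,\kappa)}\big(1-f(R_u(a^t))\big)\right],\qquad t=t(u).$$
Replacing $a^t$ by $q(t)$ changes the first factor by at most $|a^t_c-q_c(t)|/\kappa$ and leaves it in $[0,1]$. The second factor lies in $[0,1]$ and is $(25/\kappa)$-Lipschitz in one coordinate of $a^t$. By (3), the total change is at most $52/(J\kappa)\le\lambda$. Thus
$$\left|\rho_vB_v-\frac1{|\mathrm{In}(v)|}\sum_{(u,f)}\frac{q_c(t(u))}{\max(q_c(t(u)),\kappa)}\Big(1-f\big(R_u(q(t(u)))\big)\Big)\right|\le\lambda.\tag{6}$$

**Step 1: no seat stops too often.** If $q_c(v)>4\kappa_v$, then $z_v=2$ and $A_v\le-1+\lambda$. Since $B_v\ge0$, the left side of (4) exceeds $2\kappa>3\varepsilon$. Hence $q_{c(v)}(v)\le4\kappa_v$ for all $v$.

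Chance stops with probability $2\kappa$ per stage. So for each card $c\in\{1,2\}$,
$$\sum_{t\le G,\ t\ne c}q_c(t)\le4\kappa G=\lambda^2,\qquad q_c(G+1)\ge1-5\lambda.\tag{7}$$
In particular $\rho_v\ge1-5\lambda$, and (6) gives $B_v\le5/4$.

**Step 2: no seat stops too rarely.** If $q_{c(v)}(v)<\kappa_v$, then $z_v=-1$ and $A_v\ge2-\lambda$. The left side of (4) then exceeds $1/2$, a contradiction.

So $q_{c(v)}(v)\in[\kappa_v,4\kappa_v]$, and the clipping in $z_v$ is inactive. Moreover $q_c(t)\ge\kappa$ for both cards and all stages, since a chance stop has probability at least $2\kappa(1-5\lambda)$. Every fraction inside the sum in (6) therefore equals 1.

**Step 3: the targets are met.** By (4), $|A_v-B_v|\le3\varepsilon/\kappa\le\lambda$. Also $|B_v-\rho_vB_v|\le7\lambda$.

For $u\ge3$ we have $R_u(q(t(u)))=z_u$. For $u\le2$ these two numbers differ by at most $\lambda$, by (7). So (6) gives
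$$|\rho_vB_v-(1-T_v(z))|\le26\lambda .$$
Combining these bounds with (5) yields $|z_v-T_v(z)|\le35\lambda<1/50$. □

### A.5 Proof of Proposition 2

Take the network consisting of the chain $X_1,\dots,X_m$ of Appendix A.3, with $z_1=X_1$, and a dummy variable $z_2$ with target 0. Build its stopping game, but replace seat 1 by a chance move that stops with probability $\lambda(2+p)$. Then $X_1=p$.

For the other stages, Appendix A.4 uses about stage 1 only that $q_1(1)\in[\lambda,4\lambda]$. So with $\varepsilon=1/(2J^2)$, every $\varepsilon$-equilibrium satisfies $|X_{j+1}-g(X_j)|\le1/50$.

For each $j$, add a passive seat that receives 1 if $\theta=1$ and play stops at the stage $v$ of $X_j$, and 0 otherwise. Its expected payoff is $\kappa_v(X_j+2)/3$.

For each $p$, choose an $\varepsilon$-equilibrium that $V(p)$ approximates. Let $X(p)$ be its chain, and let $x(p)$ decode the word with bits $\mathbf 1[X_j(p)\ge1/2]$. Then $x(0)=0$ and $x(1)=M$.

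Suppose $\|V(p)-V(p')\|_\infty\le\kappa/300$. Since $\varepsilon\le\kappa/600$, the passive payoffs give $\|X(p)-X(p')\|_\infty\le1/50$. A threshold $\tau_k$ can separate $X_j(p)$ from $X_j(p')$ only if $j$ is the central index of $X(p)$, and at most one threshold does so. Some threshold therefore reads the same word from both chains. That word decodes to within 1 of both $x(p)$ and $x(p')$, so $|x(p)-x(p')|\le2$.

If $V$ is $\Lambda$-Lipschitz with $\Lambda>0$, cut $[0,1]$ into $\lceil300\Lambda/\kappa\rceil$ equal steps. This gives $M\le2\lceil300\Lambda/\kappa\rceil$. Rescaling the payoffs to $[0,1]$ costs a polynomial factor. □

### A.6 Proof of Theorem 3

Keep $\delta,\eta,\xi,p_0$ from Section 4 and put $\delta'=\delta/8$. A *candidate* at $s$ is a pair $(\pi,V)$. Its weights are powers of $1+\delta'$ in $[p_0^D,1]$, and its values are multiples of $\delta'$ in $[0,1]$.

A candidate at a leaf is *feasible* if it satisfies (V). Any other candidate is feasible if (B), (V) and (I) hold for some $\sigma\in\Sigma_\xi(s)$ and some feasible candidate at each successor. Working upward, exhaustive search finds all feasible candidates, each with a witness, in time $(L/\varepsilon)^{O(nw)}$. The witnesses below a feasible root candidate form a coin-free $\delta$-certified resolver. By Proposition 1, it suffices to show that such a candidate exists.

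Apply Kakutani's theorem as in Appendix A.2 to all information sets of the game at once, using true reach probabilities and true continuation payoffs. Both are continuous in the profile. We obtain a profile $\sigma^*$, with all action probabilities at least $\eta$, whose reach probabilities $\pi^*$ and payoffs $V^*$ satisfy (B) and (V) exactly and (I) with bound $\delta/2$.

Round $\pi^*$ up and $V^*$ down to their grids. Round $\sigma^*$ to $\Sigma_\xi$, moving each probability by at most $\xi$. Since $\xi\le\eta\delta'$, each probability changes by a factor of at most $1+\delta'$, and $2w\xi\le\delta'$. The three conditions survive.

- The ratio in (B) lies between $(1+\delta')^{-2}$ and $(1+\delta')^2\le1+\delta$.
- The error in (V) is at most $2\delta'+2w\xi\le\delta$.
- In (I), the normalised weights move by at most $\delta'$ in $\ell_1$. Each bracket lies in $[-1,1]$ and moves by at most $2\delta'+2w\xi\le3\delta'$. So the left side is at most $\delta/2+4\delta'=\delta$.

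By induction from the leaves, every rounded candidate is feasible, including the one at the root. □

### A.7 Proof of Theorem 4

Deligkas et al. (2020) prove that it is PPAD-hard to find a fixed point of a map $[0,1]^2\to[0,1]^2$ given by a layered circuit of constant width. The gates are rational constants, addition, subtraction and multiplication by a rational constant, with results clipped to $[0,1]$.

List the two inputs as $z_1,z_2$ and the gates, layer by layer, as $z_3,\dots,z_G$. For a gate $v$, let $\tau_v$ be its affine expression before clipping. For $v\le2$, let $\tau_v$ be the $v$-th output variable. A fixed point is given by any vector satisfying
$$z_v=T_v:=\mathrm{median}(0,\tau_v,1)\qquad\text{for all }v.$$

Assign each variable a register $c(v)\in\{1,\dots,R\}$, with $R$ constant. The inputs keep their own registers, and successive layers alternate between two banks. Just after a gate is written, its operands are still in their registers. At the end, so are the inputs and outputs.

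**The game.** The first seat sees a uniform card $\theta\in\{0,\dots,R\}$. At stage $v=1,\dots,G$ it may stop if $\theta=c(v)$, and must pass otherwise. Stopping pays both seats 0. Let $\rho_v$ be the product of its pass probabilities with card $c(v)$ through stage $v$, and define
$$z_v=(G+1)(1-\rho_v)-v .$$

Each variable has three *tests*, which compare $z_v$ with $0$, $\tau_v$ and $1$. The tests of a gate come directly after its stage. Those of the inputs come after stage $G$. Public binary lotteries, independent of the card, divert play to the tests so that each has chance probability $1/(3G)$. At a test, the second seat answers *high* or *low*, and the game ends. The width is $R+1$.

At a test, let $\omega_c$ be the product of the first seat's pass probabilities with card $c$. Then $\omega_0=1$, and $\omega_c=\rho_u$ when register $c$ currently holds variable $u$. So $z_v$ minus the quantity it is compared with equals $\sum_c\beta_c\omega_c$, for fixed rationals $\beta_c$.

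The second seat receives $\beta_\theta$ for *high* and 0 for *low*. At a test of $v$, the first seat receives $+1$ for *high* and $-1$ for *low* if $\theta=c(v)$, and 0 otherwise.

**Equilibria are fixed points.** The second seat's advantage from *high* is a positive multiple of the difference under test. In equilibrium it therefore reports the sign of every non-zero difference.

Let $S_v$ be the sum of the expected $\pm1$ answers to the three tests of $v$. If $z_v>T_v$, at least two answers are *high*, so $S_v\ge1$. If $z_v<T_v$, then likewise $S_v\le-1$.

The first seat's payoff is a positive multiple of $\sum_v\rho_vS_v$. The numbers
$$\rho_v^*=1-(v+T_v)/(G+1)$$
lie in $[0,1]$ and are non-increasing in $v$, so some strategy realises them. The gain from switching to that strategy is a positive multiple of
$$\sum_v(z_v-T_v)S_v\ \ge\ \sum_v|z_v-T_v| .$$
In equilibrium this gain is not positive, so $z_v=T_v$ for all $v$. Rescaling the payoffs to $[0,1]$ preserves the equilibria. □
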